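# Neural-PI Control without Communication: Global Steady-State Optimality for Passive Networks with Convex Costs and Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Jiang, Zhang and Shi proved that a monotone neural proportional-integral (PI) controller locally stabilizes the cheapest output-agreement state of a network of scalar equilibrium-independent passive systems. Their theorem needs communication, cost gradients that are rescalings of one function, and an optimum at which nothing saturates. We remove these three requirements. Each node leaks its own marginal cost from its integrator, with a weight that decays like $t^{-\alpha}$ on a schedule agreed in advance. For state-strictly passive nodes of any dimension with radially unbounded storage functions, outputs and control actions converge to their optimal values from every initial state. The costs may be any $C^1$ convex functions with a unique optimal allocation, provided they are strictly convex where the actuator is unbounded. Integral terms and edges are gradients of convex functions and may saturate as tanh or clipping does. The limit is then optimal subject to flow limits that no node knows, although the states of saturated elements may drift. At a regular unsaturated optimum, the noise-free error is $O(t^{-\alpha})$ for $0<\alpha<1$. Even on linear networks, no communication-free controller with the same noise tolerance can guarantee $o(t^{-\alpha})$.

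## I. Introduction

Vehicle platoons and power grids must bring the outputs of many subsystems to a prescribed common value. Many constant inputs sustain that value, and the operator wants the cheapest one. The usual solution is an integral controller in which neighbours average their marginal costs [2].

Cui et al. [1] made this design compatible with learning. For scalar nodes that are equilibrium-independent passive (EIP) [3], [4], they allow monotone neural networks as the proportional and integral terms. Their main result [1, Theorems 2 and 3] is that the equilibrium is optimal and locally asymptotically stable. It requires a connected communication graph and *scaled costs*, $\nabla C_i(\cdot)=\nabla C_{\rm o}(c_i\,\cdot)$, a condition also used in [5], [6]. It also requires that the network can carry the allocation with equal marginal costs.

Other work relaxes these requirements separately. Multivariable neural-PI control is treated in [7], without optimal allocation. Simpson-Porco [8] admits general strongly convex costs, with communication and a sufficiently small gain. Primal-dual controllers handle convex costs, line limits and learned components [9], [10], but they exchange multipliers and typically need demand information [11].

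Without communication, a constant leak in the integrator equalizes quadratic marginal costs but leaves an output offset [12]. Pure integrators remove the offset and are near-optimal at low gain [13]. Rey et al. [14] switch between two local controllers on a timed protocol in microgrids. This leaves the following question: *can trained local controllers reach the exact optimum on an unknown passive network, for general convex costs, even when limits prevent the marginal costs from agreeing?*

We answer it by combining the leak of [12] with vanishing Tikhonov regularization, a classical way of selecting one minimizer among many [15], [16]. That theory concerns gradient and monotone flows, and our closed loop need be neither. Moreover, EIP provides no regularity of the storage function in the equilibrium, so we cannot differentiate along a path of regularized equilibria. We use instead a time-varying mixture of two fixed storage functions.

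**Contributions.**

1. Under Assumptions 1 and 2, we prove global convergence to the optimal allocation with no communication and no restriction on gains (Theorem 1). The result covers multivariable nodes, unrelated costs, linear costs with capacity limits, and congested edges.
2. At an unsaturated optimum the closed loop is eventually stable. If communication is available, a switched variant is stable in the ordinary sense and globally attractive (Corollary 1).
3. Under local regularity we prove the rate $O(t^{-\alpha})$ for $\alpha<1$ (Theorem 2). This order is the best possible for the noise that the controller tolerates (Theorem 3).

Unlike the controller in [1], ours is time-varying, and the guaranteed rate is only polynomial.

Sections II and III give the model and the allocation problem. Section IV proves the main theorem, Section V treats rates, and Section VI concludes.

## II. Preliminaries and Background

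### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\langle\cdot\rangle$ for the mean over a time interval. Symbols without a node or edge index are stacked vectors. The positive constants $c,K$ may change from line to line.

A *gradient map* is the gradient of a $C^1$ convex function. It is strictly (strongly) increasing if that function is strictly (strongly) convex. Every continuous nondecreasing scalar function is a gradient map, and so are the neural networks of [1] and [7].

We use two standard facts. A convex function with a unique minimizer is bounded below by $c|z|-K$. For every matrix $A$, Hoffman's bound [17] gives $\operatorname{dist}(z,\{z':Az'\le0\})\le K|(Az)_+|$ for all $z$.

### B. Networked system model

Consider a connected graph with $n$ nodes, and let $E$ be the Kronecker product of its incidence matrix with $I_d$. The dynamics are

$$\dot x_i=f_i(x_i,u_i),\quad y_i=h_i(x_i),\quad \dot\eta=E^\top y,\quad u=w-E\psi(\eta).\tag{1}$$

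The states $x_i$ have arbitrary dimensions, and $u_i,y_i,w_i,\eta_l\in\mathbb R^d$. The functions $f_i,h_i$ are $C^1$, and each edge function $\psi_l=\nabla Q_l$ is a gradient map. The edge state stays in $\mathcal H=\eta(0)+\operatorname{range}E^\top$, which we regard as fixed. The target output is $\bar y$, and $e_i=\bar y-y_i$.

**Assumption 1 (Strict EIP).** For each $i$ and each $z$ near $\bar y$, there are an input $k_i(z)$ and a $C^1$ function $W_i^z\ge0$ such that

$$\nabla W_i^z(x_i)^\top f_i(x_i,u_i)\le (h_i(x_i)-z)^\top(u_i-k_i(z))\quad\text{for all }x_i,u_i.\tag{2}$$

The map $k_i$ is continuous at $\bar y$. For $u_i^*=k_i(\bar y)$ there is $x_i^*$ with $f_i(x_i^*,u_i^*)=0$ and $h_i(x_i^*)=\bar y$. The function $W_i:=W_i^{\bar y}$ is positive definite about $x_i^*$ and radially unbounded. For $z=\bar y$, (2) holds with an extra term $-D_i(x_i)$ on the right. Here $D_i\ge\rho|e_i|^2$ for some $\rho>0$, and $D_i$ is bounded away from zero outside each neighbourhood of $x_i^*$.

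**Remark 1 (Scope).** The scalar nodes of [1] satisfy Assumption 1 when their equilibrium inputs form an interval and their storage is radially unbounded, as in both applications there. Indeed, $h_i$ is then strictly monotone, and we can take $D_i=\rho_i|e_i|^2$.

## III. Problem Formulation

### A. Optimal resource allocation with limits

The integral action at node $i$ is $v_i=r_i(s_i)$, where $r_i=\nabla R_i$ is a Lipschitz gradient map. A bounded $r_i$ imposes a steady-state capacity limit. Let $\mathcal W$ and $\mathcal M$ be the closures of the ranges of $r$ and $\psi$. The allocation problem is

$$\min_{w,\mu}\ C(w):=\sum_i C_i(w_i)\quad\text{s.t.}\quad w-E\mu=u^*,\ \ w\in\mathcal W,\ \ \mu\in\mathcal M.\tag{3}$$

Without the last two constraints, this is the problem in [1, Lemma 4]. We allow these constraints to be active under the following condition.

**Definition 1 (Tame map).** A gradient map $g=\nabla G$ is *tame at* $g^*$ if there are a polyhedral cone $\mathcal N$ and constants $c,K>0$ such that, for all $z$ and all $\pi\in\mathcal N$,

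$$(g(z)-g^*)^\top\pi\le0,\qquad G(z)-g^{*\top}z\ge c\operatorname{dist}(z,\mathcal N)-K.\tag{4}$$

A strictly increasing gradient map is tame at each value it attains, with $\mathcal N=\{0\}$.

A scalar gradient map that approaches its finite limits $g(\pm\infty)$ with integrable error is tame on the whole closure of its range. Take $\mathcal N=\{0\}$ at interior points, $[0,\infty)$ at the upper limit, $(-\infty,0]$ at the lower limit, and $\mathbb R$ if $g$ is constant. This covers tanh, clipped monotone neural networks, and their coordinatewise versions.

**Assumption 2 (Costs and optimum).** Each $C_i$ is convex and $C^1$. For each $i$, either $C_i$ is strictly convex or $r_i$ is bounded. Problem (3) has a solution $(w^*,\mu^*)$ with $w^*$ unique. Each $r_i$ is tame at $w_i^*$, and each $\psi_l$ is tame at $\mu_l^*$.

We call the optimum *unsaturated* if $r$ and $\psi$ are strictly increasing and attain $w^*$ and $\mu^*$. This is the setting of [1].

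**Example 1 (Congestion).** Couple two vehicles by $\psi=\tanh$, one of the benchmarks in [1]. Let $r_i(s_i)=s_i$, $C_i(w_i)=w_i^2/2$ and $u^*=(0,4)$. Equal marginal costs would require a flow of $2$, so the distributed controller of [1] has no equilibrium. Assumption 2 holds with $w^*=(1,3)$.

**Example 2 (Merit order).** With linear costs and clipped scalar maps $r_i$ and $\psi_l$, problem (3) is a linear program. Assumption 2 holds whenever it has a unique optimal allocation.

### B. Optimality conditions

Put $\tilde v=r(s)-w^*$ and $\tilde\mu=\psi(\eta)-\mu^*$. Let $\mathcal N^r$ and $\mathcal N^\psi$ be the products of the cones in Definition 1. Let $\mathcal T^r$ and $\mathcal T^\psi$ be their polar cones. By (4), $\tilde v\in\mathcal T^r$ and $\tilde\mu\in\mathcal T^\psi$. The next lemma replaces the common marginal cost of [1] by one price per node.

**Lemma 1 (Nodal prices).** *Let Assumption 2 hold.*

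*(a) There is $\lambda=(\lambda_1,\dots,\lambda_n)$ such that, for all $s,\eta$,*

$$\Gamma_0:=\lambda^\top E\tilde\mu\ge0,\qquad \Gamma_i:=\tilde v_i^\top(\nabla C_i(v_i)-\lambda_i)\ge0.\tag{5}$$

*The sum $\Gamma=\sum_{i=0}^n\Gamma_i$ satisfies*

$$|\tilde v|+|\nabla C(v)|\le K(1+\Gamma).\tag{6}$$

*At an unsaturated optimum, $\lambda=\nabla C(w^*)$ and $E^\top\lambda=0$.*

*(b) Let $\omega_j\in\mathcal T^r$ and $\omega_j'\in\mathcal T^\psi$. If $\omega_j-E\omega_j'\to0$ and $\limsup_j C(w^*+\omega_j)\le C(w^*)$, then $\omega_j\to0$.*

The proof is in Appendix A.

## IV. Neural-PI Control with Global Optimality Guarantees

### A. Structured controller design

Node $i$ measures only $e_i+\nu_i$, where $\nu_i(t)$ is a continuous measurement error.

**Controller Design 1 (Vanishing marginal-cost leak).** Let $p_i$ be Lipschitz, with $p_i(0)=0$ and $z^\top p_i(z)\ge0$. Node $i$ applies

$$\begin{aligned}w_i&=p_i(e_i+\nu_i)+r_i(s_i),\\ \dot s_i&=e_i+\nu_i-\epsilon_i(t)\nabla C_i(r_i(s_i)),\qquad \epsilon_i(t)=\kappa(t+\tau_i)^{-\alpha}.\end{aligned}\tag{7}$$

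The constants $\kappa>0$ and $\alpha\in(0,1]$ are common to all nodes. The timer offsets $\tau_i>0$ are arbitrary.

The functions $p_i$ and $r_i$ can be trained freely within these classes. The idea of the design is that $e_i/\epsilon_i$ acts as a local price. An edge shifts its flow until the prices at its two ends agree or it saturates.

### B. Global convergence and stability

Put $\epsilon(t)=\kappa(1+t)^{-\alpha}$. For $\beta>0$, consider the condition

$$\epsilon\le\beta,\qquad |\epsilon_i-\epsilon|\le\beta\epsilon\ \text{ for all }i,\qquad|\nu|\le\beta\epsilon.\tag{8}$$

If $\nu=o(t^{-\alpha})$, then (8) holds for all large $t$, whatever $\beta$ is.

**Theorem 1 (Global steady-state optimality).** *Let Assumptions 1 and 2 hold, apply Controller Design 1, and let $\nu(t)=o(t^{-\alpha})$.*

*(a) Every maximal solution exists for all $t\ge0$ and satisfies*

$$x(t)\to x^*,\qquad y_i(t)\to\bar y,\qquad w(t)\to w^*.$$

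*(b) Suppose the optimum is unsaturated. Exactly one pair $(\eta^*,s^*)$ with $\eta^*\in\mathcal H$ satisfies $r(s^*)=w^*=u^*+E\psi(\eta^*)$. The state $\varphi=(x,\eta,s)$ converges to $\varphi^*=(x^*,\eta^*,s^*)$. This point is eventually stable: for each $a>0$ there is $\beta>0$, independent of $\kappa,\alpha,\tau_i$, such that if $|\varphi(t_0)-\varphi^*|\le\beta$ and (8) holds for $t\ge t_0$, then $|\varphi(t)-\varphi^*|\le a$ for $t\ge t_0$.*

**Remark 2 (Drift and sinusoidal edges).** In Example 1 the optimal flow is reached only as $|\eta|\to\infty$. Hence (a) cannot assert that $\eta$ and $s$ are bounded, although it gives $\dot\eta,\dot s\to0$. Sinusoidal power flows are monotone only locally. For them, (b) applied to a monotone extension gives a local result under (8).

The proof occupies the rest of this subsection. We construct an energy $V_0$, perturb it into a function that decreases whenever dissipation is appreciable, and show that $V_0$ must be small when dissipation is not.

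Fix $\eta^0\in\mathcal H$ and write $\eta=\eta^0+E^\top\vartheta$, where $\dot\vartheta=-e$. For $\chi=(s,\vartheta)$, define

$$B(\chi)=\sum_iR_i(s_i)-w^{*\top}s+\sum_lQ_l(\eta_l)-\mu^{*\top}\eta-B_0.$$

By (4), we can choose the constant $B_0$ so that $\inf B=0$. This extends the Bregman storage of [1] to the case where the infimum is not attained. We have $\nabla B=(\tilde v,E\tilde\mu)$.

Let $L$ be a Lipschitz constant of $p$ and $r$. From $0\le B(s-\tilde v/L,\vartheta)\le B(\chi)-|\tilde v|^2/(2L)$ we get

$$|\tilde v|^2\le2LB.\tag{9}$$

The following lemma is an averaged form of the property that stationary sequences are minimizing, studied in [18].

**Lemma 2 (Small mean gradient).** *Let $\chi_j$ be continuous paths on compact intervals, whose images have diameters tending to zero. If $\langle\nabla B(\chi_j)\rangle\to0$, then $\langle B(\chi_j)\rangle\to0$.*

*Proof.* Let $\mathcal N=\mathcal N^r\times\{\vartheta:E^\top\vartheta\in\mathcal N^\psi\}$. By (4) and Hoffman's bound,

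$$B(\chi+\pi)\le B(\chi)\ \text{ for }\pi\in\mathcal N,\qquad \operatorname{dist}(\chi,\mathcal N)\le K(1+B(\chi)).$$

Fix $a>0$ and a point $\chi^a$ with $B(\chi^a)<a$. Choose a point $\chi_j^0$ of the $j$th path at which $B\le\langle B(\chi_j)\rangle$. Let $\pi_j$ be its projection on $\mathcal N$, and put $b_j=\chi_j^0-\pi_j-\chi^a$. Then $|b_j|\le|\chi^a|+K(1+\langle B(\chi_j)\rangle)$. For large $j$ and all $t$,

$$B(\chi_j(t)-b_j)\le B(\chi^a+\chi_j(t)-\chi_j^0)<a.$$

Convexity gives $B(\chi_j(t))\le a+\nabla B(\chi_j(t))^\top b_j$. Averaging yields $\langle B\rangle\le a+o(1)(1+\langle B\rangle)$. Hence $\limsup\langle B\rangle\le a$, and $a$ was arbitrary. ∎

Put $W=\sum_iW_i$ and $V_0=W+B$. Abbreviate $p=p(e+\nu)$, so that $\tilde u:=u-u^*=p+\tilde v-E\tilde\mu$. The dissipation at node $i$ is $\Delta_i:=-e_i^\top\tilde u_i-\dot W_i\ge D_i(x_i)$, and $\Delta=\sum_i\Delta_i$.

Since $\dot B=\tilde v^\top\dot s-e^\top E\tilde\mu$, equations (5) and (7) give

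$$\dot V_0=-\Delta-e^\top p+\nu^\top\tilde v-\sum_{i=1}^n\epsilon_i(\Gamma_i+\lambda_i^\top\tilde v_i).\tag{10}$$

Set $\xi_i=\nu_i+(\epsilon-\epsilon_i)\lambda_i$. Using $\lambda^\top\tilde v=\lambda^\top(\tilde u-p)+\Gamma_0$, we also get

$$\dot B=(e-\epsilon\lambda)^\top(\tilde u-p)-\epsilon\Gamma_0-\sum_{i=1}^n\epsilon_i\Gamma_i+\xi^\top\tilde v.\tag{11}$$

The difficulty is the term $\epsilon\lambda^\top\tilde u$. It has no sign, and $\epsilon$ is not integrable. We cancel it with the storage functions of a nearby equilibrium. For small $\delta>0$ and $\epsilon<\delta$, define

$$W^\delta=\sum_iW_i^{\bar y-\delta\lambda_i},\qquad\theta=\frac{\epsilon}{\delta-\epsilon},\qquad V=V_0+\theta\,(W^\delta+B).$$

**Lemma 3 (Time derivative of $V$).** *For every $\gamma>0$ there are $\delta>0$ and $0<\beta\le\min\{1,\delta\}/2$ such that, whenever (8) holds,*

$$\dot V\le\epsilon\Big(\gamma-\tfrac14(\Delta+\Gamma)\Big).$$

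*Proof.* Let $\tilde k_i=k_i(\bar y-\delta\lambda_i)-u_i^*$. By continuity, we can fix $\delta$ with $2|\lambda||\tilde k|\le\gamma/2$. By the definition of $\Delta$ and by (2),

$$\dot W=-e^\top\tilde u-\Delta,\qquad\dot W^\delta\le(\delta\lambda-e)^\top(\tilde u-\tilde k).$$

Under (8), we have $\epsilon_i\ge\epsilon/2$ and $\theta\le2\epsilon/\delta\le1$. Also $\dot\theta\le0$ and $W^\delta+B\ge0$. Combine these facts with (11). Because $\theta\delta=(1+\theta)\epsilon$, all terms containing $\tilde u$ cancel, leaving

$$\dot V\le-\Delta-\tfrac\epsilon2\Gamma+\theta(e-\delta\lambda)^\top\tilde k+(1+\theta)\big[\xi^\top\tilde v-(e-\epsilon\lambda)^\top p\big].$$

The choice of $\delta$, the bound (6), and $(e+\nu)^\top p\ge0$ give, respectively,

$$\begin{aligned}\theta(e-\delta\lambda)^\top\tilde k&\le 2\epsilon|\tilde k||e|/\delta+\gamma\epsilon/2,\\ \xi^\top\tilde v&\le\beta\epsilon(1+|\lambda|)K(1+\Gamma),\\ -(e-\epsilon\lambda)^\top p&\le(\nu+\epsilon\lambda)^\top p\le\epsilon(1+|\lambda|)L(|e|+\beta).\end{aligned}$$

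Hence, with $M$ independent of $\beta$,

$$\dot V\le-\Delta-\tfrac\epsilon2\Gamma+\tfrac\gamma2\epsilon+M\epsilon(|e|+\beta+\beta\Gamma).$$

Since $\Delta\ge\rho|e|^2$, we have $M\epsilon|e|\le\Delta/2+M^2\beta\epsilon/(2\rho)$. It remains to choose $\beta$ with $M\beta\le1/4$ and $\beta(M+M^2/(2\rho))\le\gamma/2$. ∎

The next lemma assumes no bound on the state. This is what makes the theorem global.

**Lemma 4 (Intervals of small dissipation).** *For every $a>0$ there is $\sigma>0$ with the following property. Suppose that on a unit interval $0\le\epsilon_i\le\sigma$ for all $i$, $|\nu|\le\sigma$, and $\int(\Delta+\Gamma)\,dt\le\sigma$. Then $V_0\le a$ at some time in that interval.*

*Proof.* Suppose not. Take a sequence of solutions, shifted to $[0,1]$, that satisfy the hypotheses with $\sigma\to0$ and have $V_0>a$ throughout. All limits below are along this sequence.

*Step 1: the state $\chi$ barely moves.* We have $\int|e|^2\to0$, and so $\int|p|\to0$. By (6) and (7), $\int|\dot\chi|\to0$. Choose $t_1\in[0,\frac13]$ and $t_2\in[\frac23,1]$ at which $\Delta\le3\sigma$. Assumption 1 gives $x(t_1),x(t_2)\to x^*$. Means are now taken over $[t_1,t_2]$.

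*Step 2: the mean input is balanced.* Since $-e_i^\top\tilde u_i=\dot W_i+\Delta_i$, we have $\langle e_i^\top\tilde u_i\rangle\to0$. Fix a small vector $b$ and put $z=\bar y+b$. By (2),

$$\dot W_i^z\le-(e_i+b)^\top\big(\tilde u_i-(k_i(z)-u_i^*)\big).$$

The mean of the left side tends to zero, because $W_i^z$ is continuous at $x_i^*$. Therefore

$$\limsup\, b^\top\langle\tilde u_i\rangle\le|b|\,|k_i(\bar y+b)-u_i^*|.$$

Divide by $|b|$ and let $b\to0$ along each signed coordinate direction, as in Minty's argument for monotone operators. This gives $\langle\tilde u\rangle\to0$, and hence $\langle\tilde v-E\tilde\mu\rangle\to0$.

*Step 3: the mean allocation is optimal.* By convexity and (5),

$$C(v)-C(w^*)\le\tilde v^\top\nabla C(v)=\Gamma+\lambda^\top(\tilde v-E\tilde\mu).$$

Jensen's inequality gives $\limsup C(w^*+\langle\tilde v\rangle)\le C(w^*)$. The means $\langle\tilde v\rangle$ and $\langle\tilde\mu\rangle$ lie in $\mathcal T^r$ and $\mathcal T^\psi$. Lemma 1(b) therefore gives $\langle\tilde v\rangle\to0$, and then $\langle E\tilde\mu\rangle\to0$.

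By Lemma 2, $\langle B\rangle\to0$. Thus there are times at which $B+\Delta\to0$. At those times $x\to x^*$ and $V_0\to0$, a contradiction. ∎

*Proof of Theorem 1.* We first exclude finite escape. In (10), use $-e^\top p\le L|\nu|(|e|+|\nu|)$, $\Delta\ge\rho|e|^2$ and (9). This gives $\dot V_0\le K(1+V_0)$ on bounded time intervals. So $x$ and $v$ are bounded on such intervals, and hence so are $\dot s$ and $\dot\eta$.

Fix $a>0$. Take $\sigma\le a$ from Lemma 4, and take $\delta,\beta$ from Lemma 3 with $\gamma=\sigma/16$. Decrease $\beta$ until

$$2\beta\le\sigma,\qquad(2\beta/\delta)\max_{W\le a}W^\delta\le a.$$

None of these choices depends on $\kappa,\alpha,\tau_i$. Suppose (8) holds for $t\ge t_0$. Then $\dot V\le a$, and $V_0\le a$ implies $V\le3a$.

Consider an interval $[t,t+1]$ with $t\ge t_0$. If $\int(\Delta+\Gamma)\le\sigma$ on it, Lemma 4 gives $V(t+1)\le4a$. Otherwise, Lemma 3 and $\epsilon(t+1)\ge\epsilon(t)/2$ give $V(t+1)-V(t)\le(\gamma-\sigma/8)\epsilon(t)$. In both cases,

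$$V(t+1)\le\max\{4a,\ V(t)-\sigma\epsilon(t)/16\}.$$

Since $\sum_j\epsilon(t_0+j)=\infty$, we get $V(t_0+j)\le4a$ for all large $j$. Hence $V_0\le V\le5a$ for all large $t$. The same recursion shows that

$$V_0(t_0)\le a\quad\Longrightarrow\quad V_0(t)\le5a\ \text{ for all }t\ge t_0.\tag{12}$$

As $a$ was arbitrary, $V_0\to0$. Thus $x\to x^*$, $e\to0$ and $p\to0$. By (9), $w\to w^*$. This proves (a).

At an unsaturated optimum, $B$ is strictly convex and radially unbounded as a function of $(s,\eta)\in\mathbb R^{nd}\times\mathcal H$. The equations in (b) say that $\nabla B=0$, so they identify its unique minimizer. Thus $V_0$ is positive definite about $\varphi^*$ and radially unbounded. Part (b) follows from $V_0\to0$ and (12). ∎

### C. Ordinary stability when communication is available

The leak can move a solution that starts at $\varphi^*$. Theorem 3 below shows that this is unavoidable without communication. With communication it can be avoided.

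**Corollary 1 (Global asymptotic stability).** *Let Assumptions 1 and 2 hold with an unsaturated optimum and $\nu=0$. Let the nodes communicate over a connected graph. Run (7) with $\epsilon_i=0$ until the first integer time $t_0$ at which*

$$\kappa:=\max_{\text{neighbours }i,j}|\nabla C_i(v_i)-\nabla C_j(v_j)|>0.$$

*Pass $\kappa$ to all nodes, and use $\epsilon_i=\kappa(1+t-t_0)^{-\alpha}$ from then on. Then $\varphi^*$ is a rest point, is Lyapunov stable, and attracts every solution.*

*Proof.* Before the switch, $\dot V_0\le-\Delta$ by (10). Marginal costs agree at $\varphi^*$, so it is a rest point. If $V_0(0)$ is small, then $V_0(t_0)$ and $\kappa$ are small. Stability follows from (12) with the time origin moved to $t_0$. If the switch occurs, Theorem 1 gives convergence.

If it never occurs, the solution is bounded and $\int_0^\infty\Delta<\infty$. When $\epsilon_i=0$, Steps 1 and 2 of Lemma 4 do not use $\Gamma$. Together with uniform continuity on bounded sets, they give $\tilde v-E\tilde\mu\to0$.

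At integer times, $E^\top\nabla C(v)=E^\top\lambda=0$, so $\Gamma=(\nabla C(v)-\lambda)^\top(\tilde v-E\tilde\mu)\to0$. By Step 1, $\Gamma\to0$ between integer times as well. Lemma 4 and the monotonicity of $V_0$ now give $V_0\to0$. ∎

## V. Convergence Rate and Its Optimality

### A. Rate at a regular optimum

We call an unsaturated optimum *regular* if the following conditions hold near $\varphi^*$:

- The maps $r_i$, $\psi_l$ and $\nabla C_i$ are Lipschitz and strongly increasing.
- With $\tilde x_i=x_i-x_i^*$, we have $c|\tilde x_i|^2\le W_i\le K|\tilde x_i|^2$ and $D_i\ge c|\tilde x_i|^2$.
- The matrix $\partial_uf_i(x_i^*,u_i^*)$ has rank $d$.

The maps $p_i,r_i,\psi_l$ need not be differentiable, so the ReLU networks of [1] are allowed.

**Theorem 2 (Rate).** *In Theorem 1, let the optimum be regular, $\alpha<1$ and $\nu=0$. Then every solution satisfies*

$$|\varphi(t)-\varphi^*|+|e(t)|+|w(t)-w^*|=O(t^{-\alpha}).$$

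The proof is in Appendix B.

### B. A limit on all communication-free controllers

Take $d=1$, $n\ge2$, strictly convex $C^1$ costs, no limits, and the linear network

$$\dot x_i=-\rho_ix_i+u_i-u_i^*,\quad y_i=x_i,\quad\bar y=0,\quad\psi_l(\eta_l)=\eta_l,\quad\rho_i>0.\tag{13}$$

A *local controller* computes a locally bounded measurable signal $w_i$ causally from $e_i+\nu_i$ and a local initial state. It may be time-varying and infinite-dimensional. It may depend on all problem data except the load $u^*$.

Constant measurement biases are known to defeat decentralized integrators [5]. The next theorem is a quantitative statement for every local controller.

**Theorem 3 (Rate versus noise).** *Let $\alpha>0$. Suppose that, for two loads with different sums, a local controller on (13) has noise-free solutions with $|e|+|w-w^*|=o(t^{-\alpha})$. Then, for some load and some noise $\nu=o(t^{-\alpha})$, it has a solution along which $w$ converges to a non-optimal allocation. If both given solutions have $e\equiv0$ and $w\equiv w^*$, one can take $\nu=0$.*

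*Proof.* Denote the two solutions by $(e',w')$ and $(e'',w'')$. Each limiting allocation has a common marginal cost. These two marginal costs differ, because the sums differ and each $\nabla C_i$ is injective.

Splice the solutions by setting

$$\hat e=(e_1',e_2'',\dots,e_n''),\qquad w=(w_1',w_2'',\dots,w_n'').$$

Choose the load $u^*=\lim_{t\to\infty}w(t)$. Drive (13) from the zero state with the input $w$, and let $e$ be the resulting error.

The unforced linear system is exponentially stable on $\{\eta\in\operatorname{range}E^\top\}$, by LaSalle's principle applied to $|x|^2+|\eta|^2$. Its forcing $w-u^*$ is $o(t^{-\alpha})$, so $e=o(t^{-\alpha})$.

Set $\nu=\hat e-e$, and give each controller the initial state from its original solution. Controller $i$ then sees $\hat e_i$ and produces $w_i$, so we have a closed-loop solution. Its limit has unequal marginal costs and is not optimal. If both given solutions are at rest, then $\hat e=e=0$. ∎

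Theorems 1–3 match for each $\alpha\in(0,1)$. Controller Design 1 reaches the optimum under every $o(t^{-\alpha})$ noise, and at regular optima its noise-free error is $O(t^{-\alpha})$. No local controller with the first property can guarantee $o(t^{-\alpha})$. The last sentence of Theorem 3 also shows that a globally convergent local controller cannot keep every optimal operating point at rest.

## VI. Conclusion

A vanishing marginal-cost leak gives monotone neural-PI control exact steady-state optimality from every initial state, on all networks satisfying Assumptions 1 and 2. It needs no communication, no scaling relation between costs, and no knowledge of flow limits.

The nodes must share $\kappa$, $\alpha$ and a clock rate. After a late load change, reallocation is slow unless the timers are reset. We have not treated automatic resetting, non-unique optimal allocations, or rates under congestion.

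## References

[1] W. Cui, Y. Jiang, B. Zhang, and Y. Shi, "Structured neural-PI control for networked systems: Stability and steady-state optimality guarantees," arXiv:2206.00261, 2022.

[2] C. Zhao, E. Mallada, and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," *Proc. American Control Conference*, 2015.

[3] G. H. Hines, M. Arcak, and A. K. Packard, "Equilibrium-independent passivity: A new definition and numerical certification," *Automatica*, vol. 47, 2011.

[4] M. Bürger, D. Zelazo, and F. Allgöwer, "Duality and network theory in passivity-based cooperative control," *Automatica*, vol. 50, 2014.

[5] F. Dörfler and S. Grammatico, "Gather-and-broadcast frequency control in power systems," arXiv:1605.09560, 2016.

[6] Y. Jiang, W. Cui, B. Zhang, and J. Cortés, "Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach," arXiv:2205.00411, 2022.

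[7] W. Cui, Y. Jiang, B. Zhang, and Y. Shi, "Structured neural-PI control with end-to-end stability and output tracking guarantees," arXiv:2305.17777, 2023.

[8] J. W. Simpson-Porco, "On stability of distributed-averaging proportional-integral frequency control in power systems," arXiv:2003.04461, 2020.

[9] E. Mallada, C. Zhao, and S. Low, "Optimal load-side control for frequency regulation in smart grids," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[10] Y. Yu, R. K. Bansal, Y. Jiang, and P. You, "Learning-augmented primal-dual control design for secondary frequency regulation," arXiv:2603.09814, 2026.

[11] A. Kasis, N. Monshizadeh, and I. Lestas, "A distributed scheme for secondary frequency control with stability guarantees and optimal power allocation," arXiv:1806.11449, 2018.

[12] E. Weitenberg, Y. Jiang, C. Zhao, E. Mallada, C. De Persis, and F. Dörfler, "Robust decentralized secondary frequency control in power systems: Merits and trade-offs," arXiv:1711.07332, 2017.

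[13] J. Zhang and E. Modiano, "Joint frequency regulation and economic dispatch using limited communication," arXiv:1805.10516, 2018.

[14] J. M. Rey, P. Martí, M. Velasco, J. Miret, and M. Castilla, "Secondary switched control with no communications for islanded microgrids," *IEEE Trans. Industrial Electronics*, vol. 64, 2017.

[15] H. Attouch and R. Cominetti, "A dynamical approach to convex minimization coupling approximation with the steepest descent method," *J. Differential Equations*, vol. 128, 1996.

[16] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," *J. Differential Equations*, vol. 248, 2010.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Research of the National Bureau of Standards*, vol. 49, 1952.

[18] A. Auslender and J.-P. Crouzeix, "Well behaved asymptotical convex functions," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 1989.

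## Appendix

### A. Proof of Lemma 1

We first show that the polar cones consist of feasible directions. In Definition 1, let $\omega$ lie in the polar of $\mathcal N$, with $|\omega|\le c$. Then $\omega^\top z\le c\operatorname{dist}(z,\mathcal N)$, so $G(z)-(g^*+\omega)^\top z$ is bounded below. A $C^1$ function that is bounded below has arbitrarily small gradients. Hence $g^*+\omega$ lies in the closure of the range of $g$.

It follows that $(w^*+\tau\omega,\mu^*+\tau\omega')$ is feasible for (3) for small $\tau>0$ whenever

$$\omega\in\mathcal T^r,\qquad\omega'\in\mathcal T^\psi,\qquad\omega=E\omega'.\tag{14}$$

(a) By optimality, $\nabla C(w^*)^\top\omega\ge0$ on the polyhedral cone (14). Linear programming duality gives $\lambda$ such that

$$(\nabla C(w^*)-\lambda)^\top\omega+\lambda^\top E\omega'\ge0\quad\text{on }\mathcal T^r\times\mathcal T^\psi.$$

Since $\mathcal T^r$ is a product over nodes, this yields $\Gamma_0\ge0$ and

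$$\Gamma_i\ge\tilde v_i^\top(\nabla C_i(v_i)-\nabla C_i(w_i^*))\ge0.$$

In the unsaturated case both polar cones are whole spaces. This forces $\lambda=\nabla C(w^*)$ and $E^\top\lambda=0$.

The bound (6) is immediate at nodes where $r_i$ is bounded. At any other node, the function $F(z)=C_i(w_i^*+z)-C_i(w_i^*)-\nabla C_i(w_i^*)^\top z$ is nonnegative and has the unique minimizer $0$. Hence

$$\Gamma_i\ge\tilde v_i^\top\nabla F(\tilde v_i)\ge F(\tilde v_i)\ge c|\tilde v_i|-K.$$

Convexity also gives $z^\top\nabla F(\tilde v_i)\le F(z)+\Gamma_i$. Maximizing over $|z|=1$ completes the proof of (6).

(b) Suppose $|\omega_j|\ge a>0$ along a subsequence. Multiply $\omega_j$ and $\omega_j'$ by $a/|\omega_j|\le1$. By convexity, the hypotheses are preserved. A further subsequence converges to some $\omega\in\mathcal T^r$ with $|\omega|=a$ and $C(w^*+\omega)\le C(w^*)$.

The cone $E\mathcal T^\psi$ is polyhedral and hence closed, so (14) holds for some $\omega'$. For small $\tau>0$, the point $w^*+\tau\omega$ is then a second optimal allocation. This contradicts Assumption 2. ∎

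### B. Proof of Theorem 2

By Theorem 1, we may restrict attention to large $t$, where the regularity conditions hold. Replace $\mu^*$ by $\psi(\eta^*)$, which does not change $B$ on $\mathcal H$. We can then regard $B$ as a function of all $(s,\eta)$, with unique minimizer $(s^*,\eta^*)$.

*Slow variable.* Put $\ell_i=\epsilon_i\nabla C_i(v_i)$ and $\phi=\eta+E^\top s$. Then $\dot\phi=-E^\top\ell=O(\epsilon)$. Define

$$U(\phi)=\min_{s'}B(s',\phi-E^\top s').$$

Let $\hat s$ be the unique minimizer, and let $\hat\eta=\phi-E^\top\hat s\in\mathcal H$. Since $U\le B\to0$, we have $(\hat s,\hat\eta)\to(s^*,\eta^*)$. Stationarity gives

$$\hat v:=r(\hat s)-w^*=E(\psi(\hat\eta)-\mu^*).\tag{15}$$

Let $[\cdot]$ denote the difference between the values at two points $\phi$. By (15),

$$[\hat s]^\top[r(\hat s)]+[\hat\eta]^\top[\psi(\hat\eta)]=[\phi]^\top[\psi(\hat\eta)].$$

By regularity, $\hat s$ and $\hat\eta$ are therefore locally Lipschitz in $\phi$.

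The convex function $U$ is touched from above at $\phi$ by $B(\hat s,\,\cdot-E^\top\hat s)$. It is therefore differentiable, with $\nabla U=\psi(\hat\eta)-\mu^*$. Thus $\dot U=-\hat v^\top\ell$.

*Fast error.* Put $\zeta=s-\hat s$ and $q=\tilde v-E\tilde\mu$. The vector $q$ is the gradient at $s$ of the function minimized in $U$. Hence $|q|\le K|\zeta|$, $\zeta^\top q\ge c|\zeta|^2$, and $B-U$ is comparable to $|\zeta|^2$. By (10),

$$\dot V_0-\dot U\le-\Delta-(\tilde v-\hat v)^\top\ell\le-c|\tilde x|^2+K\epsilon|\zeta|.$$

Let $J$ be a left inverse of $\partial_uf(x^*,u^*)$. Since $\tilde u=p+q$ and $|p|\le K|\tilde x|$, we have $J\dot x=q+O(|\tilde x|)+o(|\zeta|)$. Also $|\dot\zeta|\le K(|\tilde x|+\epsilon)$ almost everywhere.

As in [12], we add a cross term and set $Z=V_0-U-\gamma\zeta^\top J\tilde x$. Then

$$\dot Z\le-c|\tilde x|^2-\gamma c|\zeta|^2+K\epsilon|\zeta|+\gamma K|\tilde x|(|\zeta|+|\tilde x|+\epsilon).$$

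For small $\gamma>0$, $Z$ is comparable to $|\tilde x|^2+|\zeta|^2$, and Young's inequality gives $\dot Z\le-cZ+K\epsilon^2$. Hence $|\tilde x|+|\zeta|=O(\epsilon)$.

*Slow error.* We have $\epsilon_i-\epsilon=O(\epsilon/t)=O(\epsilon^2)$, so $\ell=\epsilon\nabla C(w^*+\hat v)+O(\epsilon^2)$. By (15) and Lemma 1, $\hat v^\top\nabla C(w^*)=0$. Strong convexity and Young's inequality give

$$\dot U\le-c\epsilon|\hat v|^2+K\epsilon^3.$$

Next, $|\hat s-s^*|\le K|\hat v|$. Write $\hat\eta-\eta^*=E^\top b$ with $|b|\le K|\hat\eta-\eta^*|$. By (15), $c|\hat\eta-\eta^*|^2\le b^\top\hat v$, so $|\hat\eta-\eta^*|\le K|\hat v|$. Therefore $U\le K|\hat v|^2$, and

$$\frac{d}{dt}\frac U{\epsilon^2}\le\Big(\frac{2\alpha}{1+t}-c\epsilon\Big)\frac U{\epsilon^2}+K\epsilon.$$

Since $\alpha<1$, the bracket is at most $-c\epsilon/2$ for large $t$. Thus $U=O(\epsilon^2)$, and $(\hat s,\hat\eta)$ lies within $O(\epsilon)$ of $(s^*,\eta^*)$.

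Finally, $s=\hat s+\zeta$ and $\eta=\hat\eta-E^\top\zeta$, so $|\varphi-\varphi^*|=O(\epsilon)$. The bounds on $e$ and $w$ follow by Lipschitz continuity. ∎
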